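\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Communication and Search without Commitment:\\ The Equilibrium Value of a Generative Assistant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user sends a costly message to an AI assistant and then searches through the products it generates. The assistant samples from what senders of that message wanted in its training data, so the meaning of each message is set by the population of users. Dong, Jhunjhunwala and Kanoria studied this interaction for uniform preferences on a sphere, a one-parameter family of messages, and a user who commits to her message precision. We remove all three restrictions.

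For every distribution of preferences and every bounded utility, we identify a concave program whose value no conversation with such an assistant can exceed, up to an explicit error that does not involve the dimension. If a small share of the training data consists of accurate descriptions and blank prompts, \emph{every equilibrium} attains this value up to a similar error. The program separates the two kinds of effort. Communication can match products to users, but only search can move aggregate demand away from the training distribution. With independent features, this determines the information sent and the exponent of the number of products inspected, and it shows exactly when both are positive.

Without descriptions, equilibria can be far from efficient. On the sphere we find the exact limit of the best equilibrium payoff, over all languages, when search is subexponential in the dimension. It is the same as with a single recommendation, and it is zero once the scaled communication cost reaches one. A vanishing share of descriptions lifts it to a value determined by their accuracy.
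\end{abstract}

\section{Introduction}

A shopper using a generative assistant can spend effort in two ways. She can say more about what she wants, or she can look through more suggestions. \citet{dong2026} model this choice by charging $\lambda_c$ per nat of information communicated and $\lambda_s\log n$ for inspecting $n$ products. Their default assistant, or \emph{agent}, draws products from its posterior over the user's ideal product. They find that such an agent calls for a hybrid of communication and search, whereas an agent with an optimally tilted sampler needs only the cheaper of the two.

To apply these findings one has to know how far they depend on the setting. Preferences in that model are uniform on a sphere, so no product is more popular than another. Messages come from a parametric family. Finally, the agent's posterior adjusts to the precision the user selects, which amounts to commitment. An individual user has no such influence. She faces a model trained on what other people said and wanted, and she says whatever serves her best. When everyone does so, the training data change, and so does the meaning of each message.

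\smallskip
\noindent\textbf{Research Question.} \emph{For an arbitrary population, how much value can a posterior-sampling agent deliver, how should effort be split between communication and search, and will self-interested users reach that outcome?}
\smallskip

We answer the first two parts with one optimization problem. The answer to the third is yes if the training data contain a small amount of accurately described products, and in general no if they do not.

\subsection{Main Contributions}

We prove an upper bound on the value of every conversation, a matching guarantee for every equilibrium, and an exact formula for what can be sustained when descriptions are inaccurate or absent.

\subsubsection{Model:} Preferences, products, utilities and messages are arbitrary. The agent is trained on pairs consisting of a message and an ideal product. A share $\varepsilon$ of these pairs are fixed \emph{descriptions}, and the remainder come from users. The case $\varepsilon=0$ is posterior sampling as in \citet{dong2026}. In an equilibrium, users communicate and search optimally against the agent that their own behavior produces.

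\subsubsection{Results and Insights:} Let $Q$ be the distribution of ideal products in the population. Let $\pi$ range over joint laws of a preference $h$ and a purchased product $\theta$, with the law of $h$ fixed. Write $I(\pi)$ for the mutual information of $\pi$ and $\pi_\theta$ for its product marginal, which we call \emph{demand}. With $D$ denoting KL divergence, define
\begin{equation}\label{eq:opt}
\OPT:=\sup_{\pi}\Big\{\EE_\pi u(h,\theta)-\min\{\lambda_c,\lambda_s\}\,I(\pi)-\lambda_s\,D(\pi_\theta\|Q)\Big\}.
\end{equation}

\paragraph{A welfare theorem:} For small $\lambda_s$, no conversation with a posterior sampler earns more than $\OPT+O(\lambda_s\log(1/\lambda_s))$, even with commitment and unlimited rounds (Theorem~\ref{thm:limit}). With accurate descriptions, every equilibrium earns $\OPT$ up to $O(\lambda_s\log(1/(\varepsilon\lambda_s)))$ (Theorem~\ref{thm:welfare}). When costs scale as $1/d$ in the number of features $d$, any share $\varepsilon=e^{-o(d)}$ makes the error vanish.

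\paragraph{When the hybrid regime arises:} Suppose that features are independent and communication is cheaper than search. In every such equilibrium the user communicates $I(\pi)$ nats and searches with $\EE\log N=D(\pi_\theta\|Q)$, to first order, where $N$ counts inspected products and $\pi$ solves \eqref{eq:opt}. Search is exponential in $d$ unless the market satisfies an explicit balance condition. The same condition decides whether tuning the agent has any first-order value (Theorem~\ref{thm:features}).

\paragraph{The ceiling on an agent trained only on its users:} Take the spherical model with $\lambda_c=c_c/d$ and $\varepsilon=0$, and let search be subexponential. Over all languages, the best equilibrium payoff tends to $1-c_c+\frac{c_c}{2}\log c_c$ if $c_c<1$ and to zero otherwise (Theorem~\ref{thm:ceiling}). Larger menus do not raise this limit. At $c_c=1$, every equilibrium is asymptotically worthless, while a committed user with one recommendation earns about $0.153$. With cheap per-item search and a vanishing share of exact descriptions, every equilibrium earns about $0.377$.

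\subsection{Related Work}

\paragraph{AI-Assisted Decision Making:} The closest work is \citet{dong2026}, from which we take the two costs and the posterior-sampling agent. \citet{castro2023} show that costly communication with an AI producing one output homogenizes what users obtain. The last term of \eqref{eq:opt} is the price of any such shift in demand when the AI samples. Our equilibrium is a stable point of retraining in the spirit of \citet{perdomo2020}. The failure in Theorem~\ref{thm:ceiling} differs from model collapse \citep{shumailov2024}, since our agent always trains on true ideal products and makes no estimation error.

\paragraph{Costly Information and Communication Games:} The information cost is that of \citet{sims2003}, and the logit form of best responses is due to \citet{matejka2015}. \citet{engh2025,engh2026} connects rational inattention with entropic optimal transport, and the first of these papers also prices attention to product characteristics. Equilibrium languages under common interests are studied by \citet{jager2011}, and honest senders are used to perturb communication games by \citet{chen2011}. The link between logarithmic congestion and entropy appears in \citet{blanchet2016}. Our use of it resembles the competitive optimality of log-optimal investment \citep{bell1980}.

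\paragraph{Sampling, Selection and Compression:} Selecting one of $n$ samples moves a distribution by at most $\log n$ in KL divergence. See \citet{beirami2024} and \citet{yang2024} for best-of-$n$ selection from a fixed model, and \citet{harsha2010} for the relation between divergence and the index of a selected sample. The functional in \eqref{eq:opt} is not new in itself: it is a Lagrangian for a rate--distortion--perception function \citep{blau2019}. \citet{saleh2024} treat decoders that output a single posterior sample. Our contribution is to derive this functional as the value of prompting and selection together, when the sampler is determined by the users' strategies.

\section{Model Description}

Preferences, products and messages lie in standard Borel spaces $\mathcal H$, $\Theta$ and $\mathcal M$. We call $\mathcal M$ the \emph{vocabulary}. A user has a preference $h\sim p$ and an ideal product $\theta^\circ(h)$, whose law is $Q$. Utility is a measurable function $u:\mathcal H\times\Theta\to[-1,1]$. Logarithms are natural.

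In the \emph{spherical model} of \citet{dong2026}, $\mathcal H=\Theta=\mathcal S^{d-1}$, both $p$ and $Q$ are the uniform law $\sigma$, $\theta^\circ(h)=h$, and $u(h,\theta)=\ip h\theta$.

\smallskip\noindent\textbf{User--Agent interaction:}
\begin{enumerate}[label=(\roman*)]
\item \emph{Communication:} The user draws a message $m\sim\mu(\cdot|h)$ from a kernel of her choice and pays $\lambda_cI(h;m)$, where $\lambda_c>0$.
\item \emph{Recommendation:} The agent generates independent products $\theta_1,\theta_2,\dots$ from a law $q_m$.
\item \emph{Search:} The user inspects them in order, stops at a time $N$, and takes one of them, $\theta_J$ with $J\le N$. She pays $C(N)$, where $C:\mathbb N\to[0,\infty]$ is nondecreasing, $C(1)=0$ and $C(n)\to\infty$.
\end{enumerate}
A menu of fixed size corresponds to constant $N$. The default is the \emph{logarithmic cost} $C(N)=\lambda_s\log N$ with $\lambda_s>0$. We also treat the \emph{per-item cost} $C(N)=\gamma(N-1)$.

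\smallskip\noindent\textbf{Objective:} The user's payoff is
\[
\cP=\EE\,u(h,\theta_J)-\lambda_cI(h;m)-\EE\,C(N).
\]
We write $U_m(h)\in[-1,1]$ for the supremum of $\EE[u(h,\theta_J)-C(N)]$ over search rules, given $h$ and $m$.

\begin{lemma}[Search values]\label{lem:search}
There is an optimal search rule, measurable in $(h,m)$, and every optimal rule satisfies $\PP(N>n)\le2/C(n)$. The value $U_m(h)$ depends only on the law of $u(h,\theta_1)$, and it is continuous in that law under weak convergence.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

\subsection{Training Data and Equilibrium}

Fix $\varepsilon\in[0,\frac12]$ and a law $G$ on $\mathcal M\times\Theta$ with product marginal $Q$. Draws from $G$ are the descriptions. When the population uses the kernel $\mu$, the \emph{corpus} is the law
\begin{equation}\label{eq:corpus}
(1-\varepsilon)\,\mathrm{Law}_\mu\big(m,\theta^\circ(h)\big)+\varepsilon\,G .
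\end{equation}
An agent is \emph{trained on} $\mu$ if $q_m$ is a version of the conditional law of the product given the message under \eqref{eq:corpus}. Its response to messages that never occur is unrestricted. Let $\nu$ be the law of the users' messages, and let $\bar\nu$ be the message marginal of the corpus.

An \emph{equilibrium} consists of a kernel $\mu$, a search rule, and an agent trained on $\mu$, such that $\mu$ and the search rule maximize $\cP$ with the agent held fixed.

We call the descriptions \emph{$\delta$-accurate} if they take the following form. The product space is divided into finitely many cells $A_a$, and $|u(h,\theta)-u(h,\theta')|\le\delta$ for all $h$ whenever $\theta,\theta'$ share a cell. The vocabulary contains a name $a$ for each cell and a blank message $\varnothing$, along with any other words. Under $G$, a product $\theta\sim Q$ is paired with the name of its cell or with $\varnothing$, each with probability $\frac12$. These two kinds of data are stylized versions of detailed captions \citep{betker2023} and dropped captions \citep{ho2022}.

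\section{Main Results and Insights for General Populations}\label{sec:general}

\subsection{Intuitive Explanation behind the Value Formula}

Posteriors average to the prior. Hence each product displayed by a posterior sampler has law $Q$ across the population, no matter what users say. Messages can change who sees which product, but not how often a product is shown. For demand to differ from $Q$, users must reject some of what they see. This is why the divergence in \eqref{eq:opt} carries the price $\lambda_s$, while the mutual information carries the lower of the two prices.

Now suppose a user names the cell $A_a$. The agent cannot tell whether the name is an accurate description or the loose request of a typical user. It therefore returns a product in $A_a$ with probability at least $\varepsilon Q(A_a)/(2\bar\nu(a))$. Names are thus congestible, since a name that many people use loosely requires a longer search. But the frequencies $\bar\nu(a)$ sum to at most one. Under logarithmic cost, a user's bound on her average search is therefore worst when everyone else uses names with the same frequencies as she does. That worst case costs $D(\pi_\theta\|Q)$, which a planner would also have to pay.

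\subsection{Theoretical Results and Insights}

For the upper bound we allow a much larger class of interactions. A \emph{conversation} is a random transcript $T$, defined jointly with $h$, that determines products $\theta_1,\theta_2,\dots$, together with arbitrary random indices $J\le N$. Its payoff is
\[
\cP=\EE\,u(h,\theta_J)-\lambda_cI(h;T)-\lambda_s\EE\log N .
\]
It is \emph{$K$-calibrated} if the law of every $\theta_j$ is at most $KQ$.

There are two main examples. In the first, the user and the agent alternate for any number of rounds, and each product is drawn from the posterior of $\theta^\circ(h)$ given the transcript so far. After stopping, the user sends blanks and ignores further products. By the tower property this is $1$-calibrated.

The second is the one-message interaction, with the user playing the kernel $\mu$ on which the agent was trained. Take $T=(m,\theta_1,\theta_2,\dots)$, so that $I(h;T)=I(h;m)$. Since $\nu\le\bar\nu/(1-\varepsilon)$ and $\int q_m\,d\bar\nu=Q$, this conversation is $(1-\varepsilon)^{-1}$-calibrated.

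\begin{theorem}[Limit on all conversations]\label{thm:limit}
Every $K$-calibrated conversation satisfies
\[
\cP\le\OPT+\lambda_s\big(2+\log K+\log(1+1/\lambda_s)\big).
\]
\end{theorem}

The next theorem shows that one message is enough to reach this limit, and that users need not coordinate to do so.

\begin{theorem}[Every equilibrium is nearly optimal]\label{thm:welfare}
Assume logarithmic search cost, $\varepsilon\in(0,\frac12]$ and $\delta$-accurate descriptions. Put
\[
\mathcal E=\lambda_s\big(2+\log(2/\varepsilon)+\log(1+2/\lambda_s)\big).
\]
\begin{enumerate}
\item \emph{Guarantee:} The user has a single strategy that earns at least $\OPT-\delta-\mathcal E$ against every trained agent, whatever kernel that agent was trained on.
\item \emph{Efficiency:} An equilibrium exists, and every equilibrium satisfies
\[
\OPT-\delta-\mathcal E\ \le\ \cP\ \le\ \OPT+\mathcal E .
\]
\end{enumerate}
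\end{theorem}

The error does not depend on the population, the number of products or the vocabulary. The first part also applies out of equilibrium, for example to an agent trained on last year's behavior. The proofs are in Appendix~\ref{app:general}.

\subsubsection{Regimes of Operation with Independent Features}

Let $\mathcal H=\mathcal X^d$ and $\Theta=\mathcal Y^d$ for finite sets $\mathcal X,\mathcal Y$. Let $p=p_1^{\otimes d}$ and $Q=Q_1^{\otimes d}$, where $p_1$ and $Q_1$ have full support, and let $u(h,\theta)=\frac1d\sum_iu_1(h^i,\theta^i)$. Scale the costs as $\lambda_c=c_c/d$ and $\lambda_s=c_s/d$. Each product has its own name, so $\delta=0$, and we assume $\log(1/\varepsilon_d)=o(d)$.

Let $F(c_c,c_s)$ be the value of \eqref{eq:opt} for one feature with prices $c_c,c_s$. This finite-dimensional program has a unique maximizer $\pi^*$. Put
\[
R^*=I(\pi^*),\qquad\alpha^*=D(\pi^*_\theta\|Q_1).
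\]
For comparison, a tuned agent that simply displays whichever product is named earns $F_{\rm Tuned}=\max_\pi\{\EE_\pi u_1-c_cI(\pi)\}$. Call the market \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_xp_1(x)\,\frac{e^{u_1(x,y)/c_c}}{\sum_{y'}Q_1(y')e^{u_1(x,y')/c_c}}=1\qquad\text{for every }y\in\mathcal Y .
\end{equation}

\begin{theorem}[Right-sizing in equilibrium]\label{thm:features}
Along every sequence of equilibria with $d\to\infty$, the following hold.
\begin{enumerate}
\item \emph{Convergence:} The payoff tends to $F(c_c,c_s)$.
\item \emph{Division of effort:}
\[
\Big(\frac{I(h;m)}d,\ \frac{\EE\log N}d\Big)\longrightarrow
\begin{cases}(R^*,\ \alpha^*)&\text{if }c_c<c_s,\\ (0,\ R^*+\alpha^*)&\text{if }c_c>c_s.\end{cases}
\]
\item \emph{Hybrid regime:} Let $c_c<c_s$. Then $R^*>0$ unless $u_1(x,y)$ is a function of $x$ plus a function of $y$. Moreover, $\alpha^*>0$ if and only if the market is not balanced, and this holds if and only if $F(c_c,c_s)<F_{\rm Tuned}$.
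\item \emph{Per-item cost:} If the search cost is instead $\gamma_d(N-1)$, with $\gamma_d=o(\varepsilon_d)$ and $\log(1/\gamma_d)=o(d)$, the payoff tends to the entropic optimal transport value
\[
F(c_c,\infty):=\max\{\EE_\pi u_1-c_cI(\pi):\pi_\theta=Q_1\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{An example:} Take binary features, $\theta^\circ(h)=h$ and $u_1(x,y)=\mathbf 1\{x=y\}$. Put $t=p_1(1)$ and $z=e^{-1/c_c}$. Condition \eqref{eq:balance} reduces to $t+(1-t)z=1-t+tz$, that is, to $t=\frac12$. Any difference in popularity between the two options therefore makes the whole region $c_c<c_s$ hybrid, and makes tuning strictly valuable there.

\paragraph{The sphere is a special case:} In the spherical model, rotation-invariant couplings have uniform demand, and the last term of \eqref{eq:opt} vanishes on them. The source of the hybrid regime in Theorem~\ref{thm:features} is thus absent from that model. This makes it a good setting in which to isolate the effect of incentives, as we do next.

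\section{Equilibria without Accurate Descriptions}\label{sec:sphere}

Consider the spherical model with $\lambda_c=c_c/d$. For $r\in[0,1]$ define
\begin{equation}\label{eq:psi}
\Psi(r)=\max_{0\le\rho<1}\Big\{r\rho+\frac{c_c}2\log(1-\rho^2)\Big\},\qquad r_0=\sqrt{\max\{1-c_c,0\}} .
\end{equation}
The function $\Psi$ is continuous and strictly increasing. It is the limiting payoff from an agent whose product has alignment $r$ with the message. For $c_c<c_s$, the value $\Psi(1)$ is the payoff of the optimally tilted agent in \citet[Theorem 8]{dong2026}.

Call search \emph{subexponential} if $C_d(n_d)\to\infty$ for some $n_d=e^{o(d)}$. This covers free menus of any subexponential size, and per-item costs with $\log(1/\gamma_d)=o(d)$. Descriptions have \emph{fidelity} $r_g\in[0,1]$ if the vocabulary contains $\mathcal S^{d-1}$ and, under $G$, the message is uniform among unit vectors with $\ip m\theta=r_g$.

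\begin{theorem}[Equilibrium ceiling]\label{thm:ceiling}
Let $\cP_d^{\max}$ be the supremum of the payoff over all vocabularies and all equilibria in dimension $d$.
\begin{enumerate}
\item \emph{No descriptions:} If $\varepsilon=0$ and search is subexponential, then
\[
\lim_{d\to\infty}\cP_d^{\max}=\Psi(r_0)=
\begin{cases}1-c_c+\frac{c_c}2\log c_c&\text{if }c_c<1,\\0&\text{if }c_c\ge1.\end{cases}
\]
\item \emph{Noisy descriptions:} Let descriptions have fidelity $r_g$ and share $\varepsilon_d\to0$. Let search have per-item cost $\gamma_d=o(\varepsilon_d)$, with $\log(1/\gamma_d)=o(d)$. Then
\[
\lim_{d\to\infty}\cP_d^{\max}=\Psi(\max\{r_0,r_g\}),
\]
and every equilibrium earns at least $\Psi(r_g)-o(1)$. In particular, if $r_g\ge r_0$, all equilibrium payoffs converge to $\Psi(r_g)$.
\end{enumerate}
\end{theorem}

The theorem assumes neither symmetry nor a parametric form for messages. To see why it holds, suppose the best products that a subexponential search can find have alignment $r$ with the message. A user then chooses her own alignment $\rho$ so that $c_c\rho/(1-\rho^2)=r$. Without descriptions, those best products are the ideal products of other users, who face the same incentive. Hence $r\le\rho$, which forces $\rho\le r_0$.

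The difficulty is that a menu can be served by a very small group of unusually precise users, and such a group has no visible effect on average payoffs. The proof, in Appendix~\ref{app:sphere}, rules out every such group of mass $e^{-o(d)}$. It does so by conditioning on the group and adding noise to its preferences with the heat flow.

Under logarithmic cost, users may search exponentially long, and Theorem~\ref{thm:ceiling} does not apply. A loss of constant size remains.

\begin{proposition}[Descriptions are needed under logarithmic cost]\label{prop:gap}
Let $\varepsilon=0$ and $C(N)=\frac{c_s}d\log N$ with $c_c<c_s$. Then $\OPT\to\Psi(1)$, whereas
\[
\limsup_{d\to\infty}\cP_d^{\max}\le\Psi(1)-\Big(1-\frac{c_c}{c_s}\Big)\big(\Psi(1)-\Psi(r_1)\big),\qquad r_1=\sqrt{1-\tfrac12e^{-4/c_c-2/c_s}} .
\]
\end{proposition}

So Theorem~\ref{thm:welfare} has no analogue at $\varepsilon=0$, even for the best equilibrium. We do not claim that this last bound is sharp.

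\section{Conclusion}

The value of a posterior-sampling assistant is given, for any population, by the program \eqref{eq:opt}. Longer conversations cannot improve on it beyond a logarithmic error, and self-interested users reach it when a small part of the training data describes products accurately. Tuning the sampler is valuable when efficient demand differs from the distribution of ideal products. On the sphere, with cheap search, the accuracy of the descriptions determines the limiting payoff even as their share vanishes. The exact best equilibrium payoff with no descriptions and exponential search remains open.

\appendix

\section{Proofs of Essential Lemmas}\label{app:lemmas}

We repeatedly use the Donsker--Varadhan formula
\[
D(P\|P')=\sup_{\Phi\text{ bounded}}\big\{\EE_P\Phi-\log\EE_{P'}e^{\Phi}\big\}.
\]
We also use its dual form: for bounded $\Phi$, the maximum over $P$ of $\EE_P\Phi-D(P\|P')$ is $\log\EE_{P'}e^\Phi$, and it is attained only by $P\propto e^\Phi P'$.

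\subsection{Proof of Lemma~\ref{lem:search}}

\begin{proof}
Taking the first product earns at least $-1$. Any rule earning at least $-1$ has $\EE C(N)\le2$, and hence $\PP(N>n)\le2/C(n)$. Stopping such a rule at time $n$ loses at most $4/C(n)$. So the values with horizon $n$ converge uniformly to $U_m(h)$.

Let $X=u(h,\theta_1)$, and let $z$ be the best utility seen so far. For a horizon $n$ with $C(n)<\infty$, the values are given by
\[
v_n(z)=z-C(n),\qquad v_j(z)=\max\big\{z-C(j),\ \EE\,v_{j+1}(\max\{z,X\})\big\}.
\]
Each $v_j$ is $1$-Lipschitz. By induction, the value $\EE v_1(X)$ is $n$-Lipschitz in the law of $X$ for the Wasserstein-$1$ distance, which metrizes weak convergence on $[-1,1]$. This proves continuity.

The reward from stopping is bounded above and tends to $-\infty$. It is therefore optimal to stop as soon as the reward is at least the continuation value \citep{chow1971}. By the same truncation, continuation values are limits of their finite-horizon versions, so this rule is measurable in $(h,m)$.
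\end{proof}

\subsection{The Information Carried by a Selection}

\begin{lemma}\label{lem:select}
In a $K$-calibrated conversation, let $\pi$ be the law of $(h,\theta_J)$. Let $(w_j)$ be positive weights summing to one, and put $L=\EE\log(1/w_J)$. Then
\[
D(\pi_\theta\|Q)\le L+\log K,\qquad D(\pi\|p\otimes Q)\le I(h;T)+L+\log K .
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be bounded with $\int e^\Phi\,d(p\otimes Q)=1$, and put $S(h,T)=\sum_jw_je^{\Phi(h,\theta_j)}$. Then
\[
\Phi(h,\theta_J)\le\log(1/w_J)+\log S(h,T).
\]
Under the product of the laws of $h$ and $T$, calibration shows that $S$ has mean at most $K$. The Donsker--Varadhan formula gives $\EE\log S\le I(h;T)+\log K$. Taking the supremum over $\Phi$ proves the second inequality.

If $\Phi$ depends only on $\theta$, then $S$ depends only on $T$, and Jensen's inequality gives $\EE\log S\le\log K$. This proves the first.
\end{proof}

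We always take $w_j\propto j^{-(1+\lambda_s)}$. The normalizing sum is at most $1+1/\lambda_s$. So whenever $\lambda_s\EE\log N\le2$,
\begin{equation}\label{eq:L}
L\le\EE\log N+2+\log(1+1/\lambda_s).
\end{equation}
The Shannon entropy of $J$ is at most $L$.

\subsection{Entropy and Alignment on the Sphere}

Let $d\ge4$ and $k=d-1$. For a probability density $f$ with respect to $\sigma$, define
\[
\Ent f=\int f\log f\,d\sigma,\qquad\varrho(f)=\sqrt{1-e^{-2\Ent f/k}} .
\]
The sphere satisfies the curvature-dimension condition $CD(k-1,k)$. We use the resulting dimensional log-Sobolev inequality \citep[Section 6.8]{bakry2014}: for smooth positive densities,
\begin{equation}\label{eq:lsi}
\Ent f\le\frac k2\log\Big(1+\frac1{k(k-1)}\int\frac{|\nabla f|^2}f\,d\sigma\Big).
\end{equation}
For $s\in(0,1)$, let $P_s$ be the heat kernel, generated by the Laplace--Beltrami operator, at time $\log(1/s)/k$. It is reversible with respect to $\sigma$. Linear functions have eigenvalue $-k$, so $h'\sim P_s(h,\cdot)$ has mean $sh$.

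\begin{lemma}\label{lem:sphere}
Let $f$ be a density of finite entropy.
\begin{enumerate}[label=(\roman*)]
\item We have $|\int hf\,d\sigma|\le\varrho(f)$. Moreover, if $h$ has density $f$ and a random vector $Y$ is a function of a random variable $Z$, then
\begin{equation}\label{eq:align}
\EE\ip hY\le\sqrt{\EE|Y|^2}\,\sqrt{1-e^{-2(\Ent f+I(h;Z))/k}} .
\end{equation}
\item $\varrho(P_sf)\le s^{1-1/k}\varrho(f)$.
\item If $V$ is $1$-Lipschitz, then $|\int Vf\,d\sigma-\int V\,d\sigma|\le\sqrt{2\Ent f/(k-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W$ be one coordinate of a uniform point, let $\Lambda(\kappa)=\log\EE e^{\kappa W}$, and let $A=\Lambda'$. The tilted law of $W$ has density proportional to $e^{\kappa w}(1-w^2)^{k/2-1}$. Integrating the derivative of $e^{\kappa w}(1-w^2)^{k/2}$ over $[-1,1]$ gives, for $\kappa\ge0$,
\[
kA(\kappa)=\kappa\,\EE_\kappa[1-W^2]\le\kappa\big(1-A(\kappa)^2\big).
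\]
The Legendre transform therefore satisfies $(\Lambda^*)'(w)=A^{-1}(w)\ge kw/(1-w^2)$ on $[0,1)$. Hence $\Lambda^*(w)\ge-\frac k2\log(1-w^2)$. The Donsker--Varadhan formula gives $\Ent f\ge\Lambda^*(|\int hf\,d\sigma|)$, which proves the first statement.

The conditional density $f_Z$ of $h$ given $Z$ satisfies $\EE\Ent f_Z=\Ent f+I(h;Z)$, and $\EE\ip hY\le\EE[|Y|\varrho(f_Z)]$. Now apply the Cauchy--Schwarz inequality and the concavity of $x\mapsto1-e^{-2x/k}$.

(ii) Along the heat flow $f_t$, the entropy has derivative $-\int|\nabla f_t|^2/f_t\,d\sigma$ for $t>0$, and it never exceeds $\Ent f$. By \eqref{eq:lsi}, $y(t)=\varrho(f_t)^2$ satisfies $y'\le-2(k-1)y$. Integrate up to $t=\log(1/s)/k$.

(iii) Inequality \eqref{eq:lsi} implies the ordinary log-Sobolev inequality. Herbst's argument then gives $\log\int e^{t(V-\int Vd\sigma)}d\sigma\le t^2/(2(k-1))$ for all real $t$. Apply the Donsker--Varadhan formula and optimize over $t$.
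\end{proof}

The next lemma bounds the value of a small menu using only its best direction. The averaging in the proof is Maurey's empirical method \citep{pisier1981}. A related role is played by low gradient complexity in \citet{eldan2018}.

\begin{lemma}\label{lem:menu}
For a law $q$ on the sphere, let $M(h)=\EE\max_{j\le n}\ip h{\theta_j}$, where the $\theta_j$ are independent with law $q$. Let $r=\max_{|e|=1}M(e)\in[0,1]$. For every bounded density $f$ and integer $\ell\ge1$,
\[
\int Mf\,d\sigma\le\sqrt{r^2+1/\ell}\,\sqrt{\varrho(f)^2+2\ell\log(n)/k}.
\]
In particular, if $\log n=o(d)$, then $\int Mf\,d\sigma\le r\varrho(f)+o(1)$, uniformly in $q$ and $f$.
\end{lemma}

\begin{proof}
Draw $h$ from $f$ and, independently, $\ell$ menus of size $n$. Let $Y$ be the average of the $\ell$ winning products, so that $\EE\ip hY=\int Mf\,d\sigma$.

Given $h$, the winners are independent unit vectors with a common mean $a(h)$. For every unit vector $e$ we have $\ip e{a(h)}\le M(e)\le r$. Thus $|a(h)|\le r$ and $\EE|Y|^2\le r^2+1/\ell$.

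Let $Z$ consist of the menus and the winning indices. The menus are independent of $h$, so $I(h;Z)\le\ell\log n$. The inequality now follows from \eqref{eq:align}. For the last statement, let $\ell\to\infty$ with $\ell\log n=o(d)$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:general}}\label{app:general}

Put $\lambda=\min\{\lambda_c,\lambda_s\}$. Since $D(\pi\|p\otimes Q)=I(\pi)+D(\pi_\theta\|Q)$, the objective in \eqref{eq:opt} equals
\begin{equation}\label{eq:rewrite}
\EE_\pi u-\lambda D(\pi\|p\otimes Q)-(\lambda_s-\lambda)D(\pi_\theta\|Q),
\end{equation}
which is strictly concave where it is finite. The choice $\pi=p\otimes Q$ shows that $\OPT\ge-1$.

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
We may assume $\cP\ge-1$. Then $I(h;T)<\infty$ and $\lambda_s\EE\log N\le2$. Let $\pi$ be the law of $(h,\theta_J)$. By \eqref{eq:rewrite} and Lemma~\ref{lem:select},
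\[
\OPT\ge\EE u(h,\theta_J)-\lambda I(h;T)-\lambda_s(L+\log K).
\]
Use $\lambda\le\lambda_c$ and \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:welfare}}

\begin{proof}
A geometric waiting time with success probability $z$ satisfies $\EE\log N\le\log(1/z)$, by Jensen's inequality.

\paragraph{Part 1: Guarantee when $\lambda_c\le\lambda_s$.}
Fix $\pi$ whose objective is within $\lambda_s$ of $\OPT$. Write $\pi_a=\pi_\theta(A_a)$ and $Q_a=Q(A_a)$. Since $D(\pi_\theta\|Q)<\infty$, we have $Q_a>0$ whenever $\pi_a>0$.

The user draws $\theta\sim\pi(\cdot|h)$, sends the name $a$ of its cell, and takes the first product in that cell. Her utility is at least $\EE_\pi u-\delta$, and she sends at most $I(\pi)$ nats. For any corpus,
\begin{equation}\label{eq:hit}
q_a(A_a)\ge\frac{\varepsilon Q_a}{2\bar\nu(a)} .
\end{equation}
Summing over the names with $\pi_a>0$, we obtain
\[
\EE\log N\le\log\frac2\varepsilon+\sum_a\pi_a\log\frac{\pi_a}{Q_a}+\sum_a\pi_a\log\frac{\bar\nu(a)}{\pi_a}.
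\]
The first sum is at most $D(\pi_\theta\|Q)$ by data processing. The second is at most $\log\sum_a\bar\nu(a)\le0$. Her payoff is therefore at least $\OPT-\lambda_s-\delta-\lambda_s\log(2/\varepsilon)$.

\paragraph{Part 2: Guarantee when $\lambda_c>\lambda_s$.}
By \eqref{eq:rewrite}, $\OPT=\lambda_s\EE_h\log\int e^{u(h,\theta)/\lambda_s}Q(d\theta)$. Let $z_h(t)=Q\{\theta:u(h,\theta)\ge t\}$. Then
\[
\int e^{u(h,\theta)/\lambda_s}Q(d\theta)=e^{-1/\lambda_s}+\frac1{\lambda_s}\int_{-1}^1e^{t/\lambda_s}z_h(t)\,dt
\le\Big(1+\frac2{\lambda_s}\Big)\sup_{t\in[-1,1]}e^{t/\lambda_s}z_h(t).
\]
As $z_h$ is nonincreasing, the supremum can be taken over rational $t$. So there is a measurable threshold $t(h)$ that comes within $\lambda_s$ of maximizing $t+\lambda_s\log z_h(t)$.

The user sends $\varnothing$ and takes the first product with utility at least $t(h)$. She sends no information, and $q_\varnothing\ge\frac\varepsilon2Q$ for any corpus. Her payoff is at least
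\[
\EE_h\big[t(h)+\lambda_s\log z_h(t(h))\big]-\lambda_s\log(2/\varepsilon)\ge\OPT-\mathcal E .
\]
Neither of the two strategies depends on the corpus, so the first assertion is proved.

\paragraph{Part 3: Equilibrium payoffs.}
In equilibrium the user earns at least the guarantee. Theorem~\ref{thm:limit} with $K=(1-\varepsilon)^{-1}\le2$ gives the upper bound.

\paragraph{Part 4: Existence.}
First restrict users to the finite set $\mathcal M_0$ consisting of $\varnothing$ and the names with $Q_a>0$. Their kernels form a convex subset of $L^2(p)^{\mathcal M_0}$ that is compact and metrizable in the weak topology.

Suppose $\mu^j\to\mu$ weakly. The corpus mass of $\{m\}\times B$ converges for every measurable $B$, and the descriptions keep the mass of each $m\in\mathcal M_0$ bounded away from zero. Thus $q_m^j(B)\to q_m(B)$. By Lemma~\ref{lem:search} and dominated convergence, $U_m^j\to U_m$ strongly in $L^2(p)$.

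It follows that the expected search value of a kernel $\mu'$, against the agent trained on $\mu$, is jointly continuous in $(\mu',\mu)$. It is also linear in $\mu'$. The information cost is convex and weakly lower semicontinuous in $\mu'$, and it does not involve $\mu$. So the best-response correspondence has nonempty convex values and a closed graph. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

Finally, set $q_m=q_\varnothing$ for $m\notin\mathcal M_0$. Replacing all such messages by $\varnothing$ preserves search values and does not increase information, so they offer no profitable deviation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features}}

\begin{proof}
The maximizer $\pi^*$ exists by compactness and is unique by the strict concavity of \eqref{eq:rewrite}.

\paragraph{Part 1: Convergence.}
The divergence from a product measure is at least the sum of the coordinate divergences, with equality for product laws. Applying this to both divergences in \eqref{eq:rewrite} gives $\OPT=F(c_c,c_s)$ for every $d$. In Theorem~\ref{thm:welfare} we have $\mathcal E\to0$.

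\paragraph{Part 2: Division of effort.}
Equilibrium payoffs are at least $-1$, so the triples $(\EE u,\ I(h;m)/d,\ \EE\log N/d)$ are bounded. Let $(\bar u,R,\alpha)$ be a limit point. Evaluate the same interactions at any other prices $c_c',c_s'>0$. Theorem~\ref{thm:limit} gives
\[
\bar u-c_c'R-c_s'\alpha\le F(c_c',c_s'),
\]
and Part 1 gives equality at $(c_c,c_s)$.

On each side of the diagonal, $F$ is a maximum over a compact set of functions affine in the prices, with a unique maximizer. By Danskin's theorem it is differentiable there. Its gradient is $-(R^*,\alpha^*)$ if $c_c<c_s$, and $-(0,R^*+\alpha^*)$ if $c_c>c_s$. The displayed inequality forces $(R,\alpha)=-\nabla F$.

\paragraph{Part 3: Hybrid regime.}
We first check that $\pi^*$ has full support. Otherwise, mix it with a small weight $t$ of $p_1\otimes Q_1$. This changes utility by $O(t)$, lowers the first divergence in \eqref{eq:rewrite} by order $t\log(1/t)$, and does not raise the second, contradicting optimality. The first-order conditions are therefore
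\begin{equation}\label{eq:foc}
\pi^*(y|x)\ \propto\ Q_1(y)\,e^{u_1(x,y)/c_c}\Big(\frac{Q_1(y)}{\pi^*_\theta(y)}\Big)^{c_s/c_c-1}.
\end{equation}
If $R^*=0$, the left side does not depend on $x$, and taking logarithms shows that $u_1$ is additively separable.

If $\alpha^*=0$, then $\pi^*_\theta=Q_1$, and averaging \eqref{eq:foc} over $x$ gives \eqref{eq:balance}. So an unbalanced market has $\alpha^*>0$ and $F_{\rm Tuned}\ge F+c_s\alpha^*>F$.

Conversely, assume \eqref{eq:balance}. The kernel proportional to $Q_1(y)e^{u_1(x,y)/c_c}$ maximizes the first two terms of \eqref{eq:rewrite} and makes the third vanish. Hence it is $\pi^*$, and $\alpha^*=0$. Since $I(\pi)=\min_{Q'}D(\pi\|p_1\otimes Q')$,
\[
F_{\rm Tuned}=\max_{Q'}\ c_c\sum_xp_1(x)\log\sum_yQ'(y)e^{u_1(x,y)/c_c}.
\]
This function of $Q'$ is concave, and by \eqref{eq:balance} its partial derivatives at $Q_1$ are all equal. So the maximum is attained at $Q_1$, where the value is $F$.

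\paragraph{Part 4: Per-item cost.}
Take $\pi$ attaining $F(c_c,\infty)$, and use the naming strategy for $\pi^{\otimes d}$. Names then have law $Q$, so \eqref{eq:hit} gives $\EE N\le\frac2\varepsilon\sum_a\bar\nu(a)\le2/\varepsilon$. Every equilibrium thus earns at least $F(c_c,\infty)-2\gamma_d/\varepsilon_d$.

Conversely, an equilibrium has $\EE N\le1+2/\gamma_d$, and hence $\EE\log N=o(d)$. For each fixed $c_s$, Theorem~\ref{thm:limit} bounds its payoff by $F(c_c,c_s)+o(1)$. As $c_s\to\infty$ we have $\alpha^*\le2/c_s\to0$, and compactness gives $F(c_c,c_s)\to F(c_c,\infty)$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:sphere}}\label{app:sphere}

We use one fact from \citet[Proposition 3 and Lemma 11]{dong2026}. For fixed $\rho\in[0,1)$, the von Mises--Fisher (vMF) message with precision $(d-3)\rho/(1-\rho^2)$ has uniform marginal and satisfies
\begin{equation}\label{eq:vmf}
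\EE\ip hm\to\rho,\qquad I(h;m)/d\to-\tfrac12\log(1-\rho^2).
\end{equation}
We also use that a uniform unit vector $Y$ in $\mathbb R^k$ satisfies $\EE e^{t\ip Ye}\le e^{t^2/(2k)}$ whenever $|e|\le1$.

\paragraph{Form of an equilibrium.}
Every kernel $\mu'$ sends at most $\EE_hD(\mu'(\cdot|h)\|\nu)$ nats, with equality for $\mu'=\mu$. So the equilibrium kernel also maximizes $\EE U_m(h)-\lambda_c\EE_hD(\mu'(\cdot|h)\|\nu)$ over $\mu'$. Consequently, for $\nu$-almost every $m$, the density of $h$ among users who send $m$ is
\begin{equation}\label{eq:logit}
f_m(h)=e^{(U_m(h)-V(h))/\lambda_c},\qquad V(h)=\lambda_c\log\int e^{U_m(h)/\lambda_c}\,\nu(dm).
\end{equation}

Let $a_m(h)$ be the mean product chosen under an optimal search rule for $(h,m)$. A user with preference $h'$ can copy this rule, so
\begin{equation}\label{eq:subgrad}
U_m(h')\ge U_m(h)+\ip{h'-h}{a_m(h)}.
\end{equation}
In particular, $U_m$ and $V$ are $1$-Lipschitz.

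Let $g_m$ be the law of $r_gm+\sqrt{1-r_g^2}\,Y$, where $Y$ is uniform among unit vectors orthogonal to $m$. For $\bar\nu$-almost every $m$,
\begin{equation}\label{eq:mix}
q_m=(1-\beta_m)f_m\sigma+\beta_mg_m,\qquad\beta_m=\frac{d(\varepsilon\sigma)}{d\bar\nu}(m).
\end{equation}
When $\varepsilon=0$ we have $\beta_m=0$, and we set $r_g=0$.

\subsection{Proof of Theorem~\ref{thm:ceiling}}

\begin{proof}
Write $c=c_c$ and $\bar r=\max\{r_0,r_g\}$. Search is subexponential in both parts of the theorem, so fix $n=n_d=e^{o(d)}$ with $C(n)\to\infty$.

\paragraph{Part 1: Upper bound.}
Take any sequence of equilibria. Let $M_m$ and $r_m$ be the quantities of Lemma~\ref{lem:menu} for $q=q_m$. By Lemma~\ref{lem:search},
\begin{equation}\label{eq:gross}
U_m(h)\le\ip h{a_m(h)}\le M_m(h)+4/C(n).
\end{equation}
All error terms below are uniform in $m$.

\begin{claim}\label{claim:ceiling}
For every $\eta>0$, $\ \nu\{m:r_m>\bar r+\eta\}\to0$.
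\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:ceiling}]
Call this set $A$, and suppose that $\nu(A)$ stays bounded away from zero along a subsequence. Then $r_0+\eta<1$, and the number $b=1-(r_0+\eta/2)^2$ lies in $(0,c)$. Because $c/b>1$, we can fix $s<1$ so close to $1$ that
\begin{equation}\label{eq:s}
\frac c2\log\Big(1+\frac{1-s^2}b\Big)>1-s .
\end{equation}

\emph{Step 1: find the precise users.} For $m\in A$, choose measurably from a countable dense set a unit vector $e_m$ with $M_m(e_m)\ge r_m-1/d$. Let
\[
B_m=\{\theta:\ip\theta{e_m}\ge r_m-2/d\}.
\]
A union bound gives $M_m(e_m)\le r_m-2/d+2n\,q_m(B_m)$, so $q_m(B_m)\ge1/(2nd)$.

Descriptions cannot account for this mass. For large $d$ we have $r_m-2/d\ge r_g+\eta/2$, and hence $g_m(B_m)\le e^{-k\eta^2/8}$. Since $n=e^{o(d)}$, \eqref{eq:mix} gives $\int_{B_m}f_m\,d\sigma\ge1/(4nd)$ for large $d$.

Let $f_m'$ be $f_m$ conditioned on $B_m$, and put $\varrho_m=\varrho(f_m')$. By Lemma~\ref{lem:sphere}(i),
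\begin{equation}\label{eq:rare}
f_m'\le4nd\,f_m,\qquad\varrho_m\ge r_m-2/d\ge r_0+\eta/2 .
\end{equation}

\emph{Step 2: add noise.} Let $f_m''=P_sf_m'$. By \eqref{eq:logit}, every bounded density $f$ satisfies
\[
\lambda_c\Ent f=\int(U_m-V)f\,d\sigma+\lambda_cD(f\sigma\|f_m\sigma).
\]
The divergence is at most $\log(4nd)$ for $f=f_m'$, and it is nonnegative for $f=f_m''$. Since $\lambda_c\log(4nd)\to0$, subtracting gives
\begin{equation}\label{eq:compare}
\lambda_c(\Ent f_m'-\Ent f_m'')\le\int U_m(f_m'-f_m'')\,d\sigma-\int V(f_m'-f_m'')\,d\sigma+o(1).
\end{equation}

\emph{Step 3: the term in $V$ averages out.} Average over $m\sim\nu(\cdot|A)$. Since $\int f_m\,\nu(dm)=1$, the average of $f_m'$ is at most $4nd/\nu(A)$. The average of $f_m''$ is its image under $P_s$ and obeys the same bound. Both averages thus have entropy $o(d)$. The function $V$ does not depend on $m$, so by Lemma~\ref{lem:sphere}(iii) the average of the term in $V$ is $o(1)$.

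\emph{Step 4: compare utility and information.} A step of $P_s$ from $h$ has mean $sh$. Using \eqref{eq:subgrad}, and then \eqref{eq:gross}, Lemma~\ref{lem:menu} and \eqref{eq:rare}, we get
\begin{align*}
\int U_m(f_m'-f_m'')\,d\sigma&\le(1-s)\int\ip h{a_m(h)}f_m'\,d\sigma\\
&\le(1-s)r_m\varrho_m+o(1)\le(1-s)\varrho_m^2+o(1).
\end{align*}
On the other side, put $s_k=s^{1-1/k}$. Lemma~\ref{lem:sphere}(ii) gives
\[
\Ent f_m'-\Ent f_m''\ge\frac k2\log\Big(1+\frac{(1-s_k^2)\varrho_m^2}{1-\varrho_m^2}\Big)\ge\frac k2\,\varrho_m^2\log\Big(1+\frac{1-s_k^2}b\Big).
\]
The last step uses $1-\varrho_m^2\le b$ and $\log(1+tx)\ge t\log(1+x)$ for $t\in[0,1]$.

Substituting into the average of \eqref{eq:compare} yields
\[
\EE[\varrho_m^2\mid A]\,\Big[\frac{\lambda_ck}2\log\Big(1+\frac{1-s_k^2}b\Big)-(1-s)\Big]\le o(1).
\]
The first factor is at least $\eta^2/4$. The second has a positive limit by \eqref{eq:s}, because $\lambda_ck\to c$ and $s_k\to s$. This is a contradiction.
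\end{proof}

By \eqref{eq:gross} and Lemma~\ref{lem:menu},
\begin{align*}
\cP&=\int\Big[\int U_mf_m\,d\sigma-\lambda_c\Ent f_m\Big]\nu(dm)\\
&\le\int\Big[r_m\varrho(f_m)+\frac{\lambda_ck}2\log\big(1-\varrho(f_m)^2\big)\Big]\nu(dm)+o(1)
\le\int\Psi(r_m)\,\nu(dm)+o(1).
\end{align*}
The last step uses the continuity of \eqref{eq:psi} in $c$, uniformly over $r\in[0,1]$. Claim~\ref{claim:ceiling} now gives $\limsup\cP_d^{\max}\le\Psi(\bar r)$.

\paragraph{Part 2: Every equilibrium earns $\Psi(r_g)$ when there are descriptions.}
Let the user send the vMF message for the maximizer $\rho$ in $\Psi(r_g)$, and take the best of $\ell=\lceil(\gamma_d\varepsilon_d)^{-1/2}\rceil$ products. Her search cost is at most $\sqrt{\gamma_d/\varepsilon_d}\to0$. Her message has law $\sigma$, which is absolutely continuous with respect to $\bar\nu$, so \eqref{eq:mix} applies.

Generate each product by first choosing a component of \eqref{eq:mix}. The probability that none of the first $\ell$ comes from $g_m$ is
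\[
\int(1-\beta_m)^\ell\,\sigma(dm)\le\frac1\ell\int\frac{\sigma(dm)}{\beta_m}\le\frac1{\ell\varepsilon_d}\to0 .
\]
The first product in the infinite sequence that comes from $g_m$ has expected utility $r_g\EE\ip hm$. By \eqref{eq:vmf}, this strategy earns at least $\Psi(r_g)-o(1)$, and so does every best response.

\paragraph{Part 3: Equilibria exist.}
For a law $\xi$ on $[-1,1]$, let $q_m^\xi$ be the law of $vm+\sqrt{1-v^2}\,Y$. Here $Y$ is uniform among unit vectors orthogonal to $m$, and $v$ is independently drawn from $\xi$ with probability $1-\varepsilon$ and equals $r_g$ otherwise. By symmetry, the search value has the form $U_m(h)=U^\xi(\ip hm)$.

Let $\Gamma\xi$ be the law with density proportional to
\[
e^{U^\xi(w)/\lambda_c}(1-w^2)^{(d-3)/2}.
\]
By Lemma~\ref{lem:search} and dominated convergence, $\Gamma$ is weakly continuous. The Schauder--Tychonoff theorem gives a fixed point in every nonempty closed convex set of laws that $\Gamma$ preserves, and in particular in the set of all laws.

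At a fixed point, the kernel $\mu(dm|h)\propto e^{U^\xi(\ip hm)/\lambda_c}\sigma(dm)$ has uniform marginal, and $q^\xi$ is trained on it. Give any further word the sampler of one fixed unit vector. For every message and every density $f$,
\[
\int U_mf\,d\sigma-\lambda_c\Ent f\le\lambda_c\log\int e^{U_m/\lambda_c}d\sigma .
\]
The right side is the same for all $m$, and $\mu$ attains it. So every fixed point is an equilibrium. Its payoff is nonnegative, since the user can send a constant message and take the first product. This gives the lower bound $\Psi(r_0)=0$ when $c\ge1$.

\paragraph{Part 4: Some equilibrium earns $\Psi(r_0)$ when $c<1$.}
Fix $r\in(0,r_0)$, and let $\rho$ maximize $\phi(w)=rw+\frac c2\log(1-w^2)$. Since $\phi'(r)>0$, we have $\rho>r$. Fix $r'\in(r,\rho)$, and put $\Delta=\phi(\rho)-\phi(r')>0$. We show that, for large $d$, the map $\Gamma$ preserves the nonempty closed convex set
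\[
\mathcal K=\big\{\xi:\ \xi([-1,r'))\le e^{-\Delta d/(2c)}\big\}.
\]
For $\xi\in\mathcal K$ and large $d$ we have $\EE v\ge r$, because $\varepsilon_d\to0$.

Let $\tilde U(w)$ be the search value with horizon $n$ when product $j$ is worth $w\max\{v_j,0\}$. Running the same rules in the two search problems gives, for $w=\ip hm$,
\[
|U^\xi(w)-\tilde U(w)|\le\frac4{C(n)}+\EE\max_{j\le n}|\ip h{Y_j}|+ne^{-\Delta d/(2c)}.
\]
The middle term is at most $\sqrt{2\log(2n)/k}$. So the right side is $o(1)$, uniformly in $w$ and $\xi\in\mathcal K$.

The function $\tilde U$ is convex and $1$-Lipschitz. It vanishes at $0$, is nonpositive on $[-1,0]$, and is at least $rw$ on $[0,1]$. Hence $\tilde U(w)-rw$ is nondecreasing on $[0,1]$. Put $\psi(w)=\tilde U(w)+\frac c2\log(1-w^2)$. As $\phi$ increases on $[0,\rho]$,
\[
\psi(w)\le\psi(\rho)-\Delta\qquad\text{for }0\le w\le r'.
\]
On $[-1,0]$ the unnormalized density of $\Gamma\xi$ is at most $e^{o(d)}$, and $0=\psi(0)\le\psi(\rho)-\Delta$. The unnormalized mass of $[-1,r')$ is therefore at most $e^{d(\psi(\rho)-\Delta)/c+o(d)}$. That of $[\rho,\rho+1/d]$ is at least $e^{d\psi(\rho)/c-o(d)}$. Thus $\Gamma\xi\in\mathcal K$ for large $d$.

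At a fixed point in $\mathcal K$, the user can send a vMF message and take the first product. Her expected utility is then $\EE v\cdot\EE\ip hm$, so by \eqref{eq:vmf} the equilibrium earns at least $\Psi(r)-o(1)$. Let $r\uparrow r_0$.

Finally, for $c<1$ the maximum in $\Psi(r_0)$ is attained at $\rho=r_0$, which gives the stated formula. Parts 1--4 together prove both assertions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Substituting $\rho^2=1-e^{-2y}$ in \eqref{eq:psi} gives
\[
\Psi(r)=\max_{y\ge0}\big\{r\sqrt{1-e^{-2y}}-c_cy\big\}.
\]
Inequality \eqref{eq:align} with $Y=Z=\theta$ gives $\limsup\OPT\le\Psi(1)$. The vMF couplings have uniform demand, so \eqref{eq:vmf} gives the matching lower bound.

Take any equilibrium, and put $R=I(h;m)/d$ and $\alpha=\EE\log N/d$. Its payoff is nonnegative, so $R\le1/c_c$ and $\alpha\le1/c_s$. By \eqref{eq:L}, $L\le\alpha d+O(\log d)$.

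Apply \eqref{eq:align} with $Y=\theta_J$ and $Z=(m,(\theta_j)_j,J)$. Since $I(h;Z)\le Rd+L$,
\begin{equation}\label{eq:first}
\cP\le\sqrt{1-e^{-2(R+\alpha)}}-c_cR-c_s\alpha+o(1)\le\Psi(1)-(c_s-c_c)\alpha+o(1).
\end{equation}

By \eqref{eq:logit}, $q_m=f_m\sigma\le e^{2/\lambda_c}\sigma$. Apply the first inequality of Lemma~\ref{lem:select} conditionally on $(h,m)$, with $K=e^{2/\lambda_c}$. It shows that the conditional density of $\theta_J$ has entropy at most $2/\lambda_c+L$ on average. Lemma~\ref{lem:sphere}(i) and Jensen's inequality give
\[
\EE\big|\EE[\theta_J\mid h,m]\big|^2\le1-e^{-4/c_c-2/c_s}+o(1).
\]

Now run the search twice, independently given $(h,m)$, and let $Y$ be the average of the two chosen products. Then $\EE\ip hY=\EE\ip h{\theta_J}$ and $\EE|Y|^2\le r_1^2+o(1)$. The message, the two product sequences and the two chosen indices together carry at most $Rd+2L$ nats about $h$. By \eqref{eq:align} and $c_c<c_s$,
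\begin{equation}\label{eq:second}
\cP\le r_1\sqrt{1-e^{-2(R+2\alpha)}}-c_cR-c_s\alpha+o(1)\le\Psi(r_1)+c_c\alpha+o(1).
\end{equation}
Average \eqref{eq:first} and \eqref{eq:second} with weights $c_c/c_s$ and $1-c_c/c_s$. The terms in $\alpha$ cancel, and the stated bound follows.
\end{proof}

\end{document}
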